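# Nearly Tight Bounds for Privacy Preserving Nearest Neighbor Search on Evenly Spread Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The private nearest neighbor protocol of Shaneck, Kim and Kumar computes a secure distance from each query to each of the $n$ remote records. We determine how much of this work can be avoided in a fixed dimension $d\ge2$, for two semi-honest parties who both learn the identifiers of the $k$ nearest neighbors. Suppose that the remote data is evenly spread and that every query has at least one remote neighbor. For $q$ queries, with $kq$ at most a small constant times $n$, information-theoretic security then costs
$$\tilde\Theta\big((kq)^{1/d}\,n^{1-1/d}\big)$$
oblivious transfers. The protocol is exact and perfectly secure. The lower bound allows unlimited communication and a polynomially small error, and it holds in a tiny neighborhood of every generic, evenly spread data set. For a single nearest neighbor, the cost near any data set in general position is the treewidth of the square of its Delaunay graph, up to polylogarithmic factors. Without the assumption of a remote neighbor, even one query costs $\Omega(n)$.

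## 1 Introduction

Organizations that cannot pool their records may still need to search them jointly. Shaneck, Kim and Kumar [20] gave a secure protocol for finding $k$ nearest neighbors in horizontally partitioned data, and used it for outlier detection, clustering and classification. Their protocol scans all remote records for every query. Without privacy, a spatial index would avoid the scan in low dimension. The difficulty is that the path taken through an index reveals information about the query.

One feature of their applications offers a way around this. The owner of the remote records is told which of them are neighbors, so it may also learn any search path that these identifiers determine. In this paper we ask how much that permission is worth.

It is known to help a great deal for medians [1]. For nearest neighbors on worst-case data, Boyle, Ishai and Polychroniadou [6] showed that the problem remains as hard as a relaxation of private information retrieval (PIR). We show that between these extremes the cost is governed by the size of geometric separators.

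Our contributions are as follows. The dimension is fixed, coordinates have $\Theta(\log n)$ bits, and $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. Costs are counted in oblivious transfers (OTs) under information-theoretic semi-honest security. Lower bounds assume error at most $n^{-C}$ for a constant $C=C(d)$.

- For evenly spread data and $q\le cn/k$ queries, each with a remote neighbor, the cost is $\tilde\Theta((kq)^{1/d}n^{1-1/d})$ (Theorems 1 and 4). One query in the plane costs about $\sqrt{kn}$.
- For one query, $k=1$ and no local records, the cost near any data set in general position is the treewidth of its squared Delaunay graph, up to polylogarithmic factors (Theorems 2 and 5).
- If all neighbors may be local, one query costs $\Omega(n)$, even when the Extended Nearest Neighbor Set of [20] is released. Hiding the identifiers, which [20] proposes as future work, costs $\Omega(n)$ already for $k=1$ (Theorem 6).
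- Under computational security, an owner that keeps evenly spread records unencoded must still read $\Omega((n/k)^{1-1/d})$ of them (Theorem 7).

The main technical step is a general lower bound for functions whose output goes to both parties (Theorem 3). It turns the connectivity of a graph of outputs into a bound on the number of OTs. To our knowledge, these are the first matching sublinear bounds for exact private nearest neighbor search.

Section 2 describes the model, and Section 3 gives the algorithms. Section 4 develops the lower bound method, and Section 5 applies it. Section 6 compares the bounds, Section 7 discusses related work, and Section 8 concludes.

## 2 Overview

### 2.1 Problem Description

Fix $d\ge2$. All constants may depend on $d$. Points lie in $[0,1)^d$ and have $\ell$-bit coordinates, where $\ell\ge\log n$. Distances are Euclidean, and identifiers have $O(\ell)$ bits.

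Party $B$ holds a set $Y$ of $n$ distinct *remote* records. Party $A$ holds a list $X$ of *local* records, possibly empty or with repetitions, and queries $x_1,\dots,x_q$. All sizes are public. For each $i$, both parties learn the unordered set $N_k(x_i)$ of identifiers of the $k$ records of $X\cup Y$ nearest to $x_i$.

We exclude inputs with a tie between the $k$-th and $(k+1)$-st distances. Our results are unchanged if each query also counts as a local record for the other queries.

### 2.2 Definitions

A query $x$ is *anchored* if $N_k(x)$ contains a remote record. This is automatic when $|X|<k$.

Let $g$ be a power of two, and divide the cube into $g^d$ equal half-open *cells*. The set $Y$ is *$(g,m)$-even*, or just *even*, if every cell contains between $k$ and $m$ of its records. By *evenly spread* we mean even with $m=O(k)$.

Put $R=\lceil\sqrt d\,\rceil$. The *block* of a cell consists of the cells whose indices differ from its own by at most $R$ in every coordinate. If $Y$ is even, the $k$ remote records nearest to any point $x$ are at distance less than $R/g$. They therefore lie in the block of the cell of $x$.

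We call $Y$ *generic* if distinct pairs of records have distinct perpendicular bisectors.

The *Delaunay graph* $D$ joins two records if their Voronoi regions share a $(d-1)$-dimensional piece of boundary inside the open cube. It is connected. Its square $D^2$ joins records at distance one or two in $D$.

For a graph $G$, let $\operatorname{sep}(G)$ be the least $s$ with the following property. For every vertex set $W$, there is a set $Z$ of at most $s$ vertices such that each component of $G-Z$ contains at most half of $W$. This number is within a constant factor of one plus the treewidth [19]. Our proofs use only the definition.

### 2.3 Secure Multiparty Computation Primitives

The parties have access to ideal 1-out-of-2 bit OT. We use three standard facts.

1. A Boolean circuit of size $T$, with separate outputs for the two parties, can be evaluated with perfect semi-honest security using $O(T)$ OTs and bits of communication. Such evaluations compose sequentially [11].
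2. A network of $O(t\log^2t)$ comparators sorts $t$ items [2].
3. Each OT can be replaced by an OT on random inputs that is dealt in advance [3].

By the first fact, a secure distance or comparison takes $O(\ell^2)$ OTs. Our lower bounds therefore also limit the number of calls to these primitives.

### 2.4 Provable Security

A protocol is *$\varepsilon$-secure* on a set of inputs if, on each of them, the following hold.

- The outputs are correct with probability at least $1-\varepsilon$.
- Each party's view is within statistical distance $\varepsilon$ of a simulation from its own input and output.

Perfect security means $\varepsilon=0$.

For lower bounds we allow a more general model. A dealer samples any finite pair $(U,V)$ independently of the inputs, and gives $U$ to $A$ and $V$ to $B$. The parties then use private coins and exchange messages of any bounded total length. The *cost* of the protocol is the conditional entropy $H(V\mid U)$. By the third fact above, a protocol with at most $T$ OTs gives one of cost $O(T)$.

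## 3 Nearest Neighbor Algorithms

Both algorithms are binary searches in which only $B$ learns the branches taken. As in the median protocol of [1], the final output determines every branch.

### 3.1 Search in Even Data

The *anchor* of a query is the cell that contains its remote neighbor of smallest identifier. For each query, $B$ keeps a box of cells that contains the anchor, and halves it in each round.

Suppose a box is halved between indices $c-1$ and $c$ of some coordinate. Call the query *near* if the index of its cell in that coordinate lies in $[c-R,c+R)$. The *slab* of the box consists of the cells whose index in that coordinate lies in $[c-2R,c+2R)$, and which are within $2R$ of the box in the other coordinates.

The anchor lies in the block of the query. So if the query is not near, it is on the same side of the cut as its anchor. If it is near, its whole block lies in the slab, and the slab suffices to compute its neighbors.

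> **Require:** $Y$ is $(g,m)$-even and all queries are anchored.
>
> 1. $A$ finds the $k$ nearest local records of each query, padding with dummies at infinite distance.
> 2. $B$ sets the box of every query to the whole cube.
> 3. Repeat $d\log g$ times, cycling through the coordinates:
>    - $B$ inputs the cut position for each query. It also inputs a table of all cells in the current slabs with their records, padded to a public size.
>    - $A$ inputs the queries and their nearest local records.
>    - For each query, a secure circuit tells $B$ alone which side of the cut contains the anchor. $B$ keeps that half of the box.
> 4. $B$ inputs a padded table of the cells within $2R$ of the anchors. A secure circuit gives both parties the sets $N_k(x_i)$, each sorted by identifier.
>
> **Algorithm 1: Anchor Search**

#### 3.1.1 Security Analysis

**Theorem 1** *For $(g,m)$-even data and $q\le g^d$ anchored queries, Algorithm 1 is perfectly secure. It uses $O(m\,q^{1/d}g^{d-1}\ell^4)$ OTs and bits of communication.*

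**Proof.** The observations above show that each box always contains its anchor. After step 3 every box is a single cell. The table in step 4 then contains the block of every query, so the output is correct.

Consider a round in which the boxes have longest side $\sigma$ cells. There are at most $\min\{q,(2g/\sigma)^d\}$ distinct boxes, and each slab has $O(\sigma^{d-1})$ cells. Since $\min\{a,b\}\le a^{1/d}b^{1-1/d}$, a table of
$$t=O(q^{1/d}g^{d-1})$$
cells suffices. This size also suffices in step 4, because $q\le q^{1/d}g^{d-1}$.

The circuit creates one lookup for each cell in the block of each query. It sorts the lookups together with the table by cell index, copies each table entry to the matching lookups in one scan, and sorts the lookups back. This takes $O(tm\ell^3)$ gates. For each query it then computes and sorts $O(m)$ distances, using $O(m\ell^3)$ gates. In step 3, it discards this result for a query that is not near and uses the query's own side. There are $O(\ell)$ rounds, which gives the stated cost.

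The circuits depend only on public parameters. Party $A$ receives nothing from them before the final output. Everything $B$ receives in step 3 is determined by the anchors, which it can compute from $Y$ and the final output. Perfect security follows by composition. ■

### 3.2 Search by Separators

Now let $k=q=1$ and let $X$ be empty. The data may be arbitrary, subject to a public bound $s\ge\operatorname{sep}(D^2)$.

A set $Z\subseteq Y$ divides the records into *classes*. Each component of $D^2-Z$, together with its neighbors in $D$, forms a class. These classes are disjoint, since two components with a common neighbor in $D$ would be adjacent in $D^2$. Each remaining record of $Z$ is a class by itself. Any edge of $D$ with an endpoint outside $Z$ stays within one class.

> **Require:** $\operatorname{sep}(D^2)\le s$.
>
> 1. $B$ sets $W\leftarrow Y$.
> 2. Repeat $\lceil\log n\rceil$ times:
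>    - $B$ deterministically chooses $Z$, with $|Z|\le s$, such that each component of $D^2-Z$ contains at most half of $W$.
>    - $B$ inputs the records of $Z$ and their classes, padded to $s$ entries.
>    - A secure circuit tells $B$ alone the class of a record of $Z$ nearest to $x$. $B$ intersects $W$ with this class.
> 3. $B$ inputs $W$, padded to $2s+1$ entries. A secure circuit tells both parties the identifier of the entry nearest to $x$.
>
> **Algorithm 2: Separator Search**

#### 3.2.1 Security Analysis

**Theorem 2** *Let $k=q=1$ and $X=\emptyset$. On all data with $\operatorname{sep}(D^2)\le s$, Algorithm 2 is perfectly secure and uses $O(s\ell^3)$ OTs and bits of communication.*

**Proof.** Let $y$ be the nearest neighbor of $x$. Within the cube, the Voronoi region of a record is cut out by its bisectors with its neighbors in $D$. Hence every record other than $y$ has a neighbor in $D$ that is strictly closer to $x$.

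Start at a record $z$ of $Z$ nearest to $x$, and follow such neighbors until reaching $y$. Every record after $z$ on this walk is outside $Z$. Thus $z$ and $y$ are in the same class.

It follows that $y$ stays in $W$, and that $B$ can compute all its intermediate outputs from $Y$ and $y$. Party $A$ has no intermediate outputs.

A round leaves at most $|W|/2+s$ candidates, so at most $2s+1$ remain at the end. Each of the $O(\ell)$ circuits has $O(s\ell^2)$ gates. Composition completes the proof. ■

Theorem 2 does not count the local work that $B$ spends on finding separators.

## 4 Lower Bound Method

The idea is as follows. Suppose $B$'s view begins to distinguish two adjacent outputs. A query on the border between them must behave like the output it will eventually receive, and which output that is depends on the exact position of a record. The transcript and $B$'s dealt randomness therefore determine that position. Since the transcript reveals almost nothing to $A$, this information must be paid for by $H(V\mid U)$.

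### 4.1 Linked Outputs

Let $B$ hold $b\in\{0,1\}^n$. Let $A$ hold *requests* $a_j\in\mathcal A_j$ for $j=1,\dots,q$. Both parties learn every $f_j(a_j,b)$. The next definitions are made separately for each $j$.

A request is *stable* if its output does not depend on $b$. This output is called a *state*. Fix one stable request $a_S$ for each state $S$.

Distinct states $S,S'$ are *linked through* an index $p$ if there are a *partner* index $y\ne p$, requests $e_0,e_1$ and bits $c_0,c_1$ such that, for every $b$,
$$f_j(e_{b_y},b)=\begin{cases}S&\text{if } b_p=c_{b_y},\\ S'&\text{otherwise.}\end{cases}$$

Let $W$ be a set of states and $J$ a set of indices. The pair $(W,J)$ is *$s$-robust* if, for every $Z\subseteq J$ with $|Z|<s$, the links through $J\setminus Z$ connect more than $19/20$ of $W$ into one component. Paths may pass through states outside $W$.

**Theorem 3** *Suppose $J_1,\dots,J_q$ are disjoint, and each $(W_j,J_j)$ is $s$-robust for $f_j$, with $|W_j|\ge100$. Let $L\ge\max\{n,|\mathcal A_1|,\dots,|\mathcal A_q|\}$. If $\varepsilon\le1/(800L^3)$, then every $\varepsilon$-secure protocol satisfies*
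$$H(V\mid U)\ \ge\ q\,(s/50-1)-2.$$

**Proof.** By padding, we may assume that the transcript is a bit string of fixed length with a fixed order of speakers.

We make one further change. Before sending a bit, the speaker sends $K$ independent noisy copies of it, each flipped with probability $1/3$. Choose $K$ so large that the error probabilities of majority decoding, summed over all the original bits, total at most $1/100$. The new views can be generated from the old ones, so security and cost are unchanged. Let $M$ be the new transcript.

*Step 1: likelihood ratios.* Fix $j$, the other requests, and $b$. Write $W=W_j$ and $J=J_j$. Let $\Pi_a$ be the law of $(V,M)$ when request $j$ is $a$.

A *history* $h$ is a value of $V$ together with a prefix of $M$. Its probability factors as
$$\Pi_a(h)=\alpha_a(h)\,\beta_b(h).$$
Here $\beta_b$ is the product of the conditional probabilities of $B$'s symbols. The factor $\alpha_a$ is the corresponding product for $A$, weighted by the law of $(U,V)$ and summed over $U$. It does not depend on $b$.

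Let $\bar\Pi$ be the average of $\Pi_{a_S}$ over $S\in W$. For $\bar\Pi(h)>0$, put
$$\rho_a(h)=\Pi_a(h)/\bar\Pi(h),\qquad \rho_S=\rho_{a_S}.$$
The factor $\beta_b$ cancels, so *these ratios can be computed without knowing $b$*. Each ratio starts at 1. At every history, the average of $\rho_S$ over $S\in W$ is 1.

*Step 2: decoding.* Put $\eta=1/(2L)$. If $f_j(a,b)=f_j(a',b)$, privacy against $B$ gives $\|\Pi_a-\Pi_{a'}\|_1\le4\varepsilon$.

Consider the minimal histories at which $|\rho_a-\rho_{a'}|>\eta$. They are disjoint events, and each satisfies
$$\bar\Pi(h)<|\Pi_a(h)-\Pi_{a'}(h)|/\eta.$$
Their total probability under $\bar\Pi$ is therefore at most $4\varepsilon/\eta$.

Call an execution *good* if $|\rho_a-\rho_{a'}|\le\eta$ at every prefix, for all pairs $a,a'$ with equal outputs on $b$. By a union bound, an execution fails to be good with probability at most $8\varepsilon L^3\le1/100$.

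*Mark* an index $p\in J$ if some states $S,S'$ linked through $p$ satisfy $|\rho_S-\rho_{S'}|>2\eta$ at some prefix. Choose one such link and prefix by a fixed rule, and let $y(p)$ be the partner in that link. The marked set $Z_j$ and these choices depend only on $V$, $M$ and the other requests.

In a good execution, the ratio of $e_{b_{y(p)}}$ at the chosen prefix is within $\eta$ of the ratio of its output state. It cannot be within $\eta$ of both $\rho_S$ and $\rho_{S'}$. Hence, for every marked $p$, the bit $b_p$ can be decoded from $b_{y(p)}$, $V$, $M$ and the other requests.

*Step 3: many indices are marked.* Say that $S\in W$ *rises* if $\rho_S\ge3$ at some prefix. Let $\phi$ be the fraction of $W$ that rises.

Suppose $|Z_j|<s$. Links through unmarked indices then connect more than $19/20$ of $W$. There are at most $L$ states, so at every prefix the ratios in this component differ by at most $2\eta L=1$. Their minimum is at most $20/19$, because the average over $W$ is 1. Thus no member of the component rises. In all cases, therefore,
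$$\phi\le\tfrac1{20}+\mathbf 1\big[\,|Z_j|\ge s\,\big].\tag{1}$$

To bound $\phi$ from below, choose $S\in W$ uniformly and run the protocol on $a_S$. Then $(V,M)$ has law $\bar\Pi$.

Given $b$ and a complete history $h$, the law of $B$'s coins does not depend on the request. Let $o(S\mid h)$ be the probability that its $j$-th output is $S$. The probability that this output is correct while the final value of $\rho_S$ is below 3 is at most
$$\frac1{|W|}\sum_{S\in W}\sum_h3\,\bar\Pi(h)\,o(S\mid h)\le\frac3{100}.$$
So the chosen state rises with probability at least $0.97-\varepsilon$.

Next we bound the overshoot. A symbol whose conditional probability under $\bar\Pi$ is at least $1/3$ multiplies $\rho_S$ by at most 3. Every noisy copy is such a symbol. If an original bit is not, then predicting its more likely value from the history gives an error. This predictor errs no more often than majority decoding. Hence, except with probability $1/100$, no symbol multiplies $\rho_S$ by more than 3.

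Consequently, with probability at least $9/10$, the chosen state rises and has $\rho_S<9$ at the first prefix where it does so. At such a prefix, $\bar\Pi(h)\ge\Pi_{a_S}(h)/9$. Summing over these prefixes and averaging over $S$ gives $\mathbb E_{\bar\Pi}\,\phi\ge1/10$.

By (1), $|Z_j|\ge s$ with probability at least $1/20$. Let $E_j$ be the event that this happens and the execution is good. Then $\bar\Pi(E_j)\ge1/25$.

*Step 4: entropy.* Now choose $b$ and all $S_j\in W_j$ uniformly and independently, and run the protocol on the requests $a_{S_j}$. Write $\mathbf S=(S_1,\dots,S_q)$. Steps 1–3 apply conditionally on $b$ and the other requests, so $\Pr[E_j]\ge1/25$ for every $j$.

Let $Z$ be the union of the sets $Z_j$ for which $E_j$ occurs. These sets are disjoint, so $\mathbb E|Z|\ge qs/25$.

Fix $\mathbf S,V,M$ and the indicators of the events $E_j$. Each bit $b_p$ with $p\in Z$ is now a known function of $b_{y(p)}$. The cycles of the map $p\mapsto y(p)$ are disjoint and have length at least two. The bits outside $Z$, together with one bit from each cycle, determine $b$. At most $2^{n-|Z|/2}$ values of $b$ remain. Charging $q$ bits for the indicators gives
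$$H(b\mid\mathbf S,V,M)\le n-qs/50+q.\tag{2}$$

The requests are stable, so $A$'s simulated view is independent of $b$. Changing a joint distribution by statistical distance $\varepsilon$ lowers the conditional entropy of an $n$-bit variable by at most $\varepsilon n+1$ [22, Lemma 1]. Thus $H(b\mid\mathbf S,U,M)\ge n-2$, and
$$H(b\mid\mathbf S,V,M)\ge H(b\mid\mathbf S,U,V,M)\ge n-2-H(V\mid U).\tag{3}$$
Combining (2) and (3) proves the theorem. ■

### 4.2 Links Between Nearest Neighbor Sets

Let $Y$ have $\ell_0$-bit coordinates. For a sufficiently large integer $\kappa=\kappa(d)$, put
$$\mu=2^{-\kappa\ell_0},\qquad\delta=\mu^3,$$
and assume $\ell\ge5\kappa\ell_0$. Let $\xi=(1,0,\dots,0)$, and write $p(t)=p+t\delta\xi$. We encode $b\in\{0,1\}^Y$ by the data set
$$Y_b=\{p(b_p):p\in Y\}.$$
If $Y$ is even, every record stays in its cell, so $Y_b$ is also even.

A protocol *works near $Y$* if it is $n^{-C}$-secure on the $\ell$-bit inputs in which $B$ holds some $Y_b$ and all queries are anchored. Here $C=C(d)$ is a sufficiently large constant. The protocol may depend on $Y$.

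Let $Y$ be generic. We consider a cube $Q$ in one of two settings:

- $k=1$ and $Q$ is the whole cube; or
- $Y$ is even and $Q$ is a cube of cells at distance at least $R/g$ from the origin.

A request consists of a query in $Q$ and $k-1$ numbered local records. A local record placed at the origin is *parked*, and is never a neighbor. In our requests, the output will consist of a set $S$ of remote records and the first $k-|S|$ local records. We denote this output by $S$.

The bisectors of $Y$ divide the interior of $Q$ into open *chambers*. In each chamber, the records have a fixed order $p_1,p_2,\dots$ by distance. Since $Y$ is generic, the orders in two chambers with a common facet differ by one adjacent transposition.

**Lemma 1** *There is a set of $n^{O(1)}$ anchored requests with the following properties.*

*(a) For each chamber and $1\le j\le k$, the set $\{p_1,\dots,p_j\}$ is a state.*

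*(b) For $2\le j\le k$, this state is linked to $\{p_1,\dots,p_{j-1}\}$ through $p_j$.*

*(c) Suppose crossing a facet exchanges records $p$ and $y$ in positions $j$ and $j+1$, where $j\le k$. Then the two states of size $j$ are linked through $p$ with partner $y$, and through $y$ with partner $p$.*

**Proof.** We first choose a point in each chamber and each facet. Cut each chamber by the hyperplanes $\langle x-p,\xi\rangle=0$ for all records $p$. Cut each facet by these hyperplanes for its two tied records only. Neither hyperplane contains the facet, since a bisector passes through neither of its records.

Choose one piece of full relative dimension, and let $z$ be the average of a maximal affinely independent set of its vertices. The vertices solve linear systems of constant size with $O(\ell_0)$-bit coefficients. So the coordinates of $z$ have a common denominator $2^{O(\ell_0)}$. For large $\kappa$, all of the following are at least $\mu$:

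- the distance between any two records, and the distance from $z$ to the boundary of $Q$;
- $|\langle z-p,\xi\rangle|$, for each record $p$ used in the cutting;
- the gap between the squared distances from $z$ to any two records, except for the tied pair of a facet.

Every query $x$ below is within $O(\mu^2)$ of such a point $z$. It therefore lies in $Q$, and all strict comparisons at $z$ persist for every $Y_b$. For a record $p$ used in the cutting, the derivative of $t\mapsto|x-p(t)|^2$ on $[0,1]$ has constant sign and absolute value at least $\delta\mu=\mu^4$. Hence:

($*$) $|x-p(0)|^2$ and $|x-p(1)|^2$ lie on opposite sides of $|x-p(1/2)|^2$, and each differs from it by at least $\mu^4/2$.

For (a), round the chamber's point $z$ to $\ell$ bits to obtain $x$. Put the first $k-j$ local records at $x$, and park the rest.

For (b), modify this request by putting local record $k-j+1$ at $p_j(1/2)$. By ($*$), the bit $b_{p_j}$ decides whether this record or $p_j$ takes the last place among the neighbors. Use this request as both $e_0$ and $e_1$, with any partner.

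For (c), fix $\beta\in\{0,1\}$, and project the facet's point $z$ onto the bisector of $p(1/2)$ and $y(\beta)$. This moves it by $O(\delta/\mu)=O(\mu^2)$. Round the result to $\ell$ bits, which changes squared distances by $O(\mu^5)$. Place the local records as in (a), and call the request $e_\beta$. When $b_y=\beta$, property ($*$) shows that $b_p$ decides which of $p$ and $y$ takes the last place. The link through $y$ is symmetric.

There are $n^{O(1)}$ chambers and facets, which bounds the number of requests. ■

The next lemma shows that it takes $k$ records to obstruct a path of cells. This is the source of the dependence on $k$.

**Lemma 2** *In the second setting above, let $Z\subseteq Y$. Let $\mathcal C$ be a set of cells of $Q$ that is connected through common facets. Suppose the block of each cell of $\mathcal C$ contains fewer than $k$ records of $Z$. Then the singletons $\{p\}$, for records $p\notin Z$ in cells of $\mathcal C$, are states. They are connected by links through records that lie in these blocks and outside $Z$.*

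**Proof.** Consider the chambers that meet the interior of the union of $\mathcal C$. This interior is connected, so these chambers are connected through common facets.

In each such chamber, the first $k$ records lie in the block of a cell of $\mathcal C$, so one of them is outside $Z$. Assign to the chamber the initial segment of its order that ends at the first record outside $Z$. By Lemma 1(a), this is a state.

Take two adjacent chambers, with assigned states of sizes $j\le j'$. Write the first state as $I\cup\{p\}$, where $I\subseteq Z$ and $p\notin Z$. Since $j\le j'$, the transposition does not move $p$ earlier. So the two states differ only if $p$ is exchanged with the next record $y$.

In that case, Lemma 1(c) links $I\cup\{p\}$ to $I\cup\{y\}$ through $p$. If $y\notin Z$, this is the second assigned state. Otherwise the second state is $I\cup\{y,p\}$, and Lemma 1(b) links it to $I\cup\{y\}$, again through $p$.

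All assigned states are therefore connected as required. Finally, let $p\notin Z$ lie in a cell of $\mathcal C$. Interior points of that cell sufficiently close to $p$ have $p$ as their nearest record, so some chamber is assigned $\{p\}$. ■

## 5 Applications

### 5.1 Even Data

The *route* between two cells changes their coordinates one at a time, in a fixed order. It lies in $d$ axis-parallel rows. If the two cells are independent and uniform in a cube of side $\sigma$ cells, each of these rows is uniform among the $\sigma^{d-1}$ rows in its direction. Thus
$$\Pr[\text{the route contains a given cell}]\le d/\sigma^{d-1}.\tag{4}$$

**Theorem 4** *There is a constant $c=c(d)>0$ with the following property. Let $Y$ be generic and $(g,m)$-even, let $1\le q\le cg^d$, and let $A$ have at least $q(k-1)$ local records besides its queries. Every protocol for $q$ queries that works near $Y$ has cost $\Omega(k\,q^{1/d}g^{d-1})$.*

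**Proof.** Choose $q$ disjoint cubic tiles, each of side $\lfloor g/\lceil q^{1/d}\rceil\rfloor$ cells. Remove a border of width $R$ from tile $j$ to obtain a cube $Q_j$. Its side is $\sigma=\Omega(g/q^{1/d})$ cells. By taking $c$ small, we can make $\sigma$ exceed any desired constant.

Let $\mathcal A_j$ be the requests of Lemma 1 for $Q_j$, using a separate group of $k-1$ local records for each $j$. Park any spare records. Every point of a request lies in its own tile or at the origin. It is thus at distance at least $R/g$ from the other queries and does not affect their outputs. We are therefore in the setting of Section 4.1.

Let $J_j$ be the records in tile $j$. Let $W_j$ consist of the singletons of $k$ chosen records from each cell of $Q_j$. We claim that $(W_j,J_j)$ is $s$-robust for
$$s=\frac{k\sigma^{d-1}}{50\,d\,(2R+1)^d}.$$

Let $Z\subseteq J_j$ have size less than $s$. Call a cell *bad* if its block contains at least $k$ records of $Z$. Each record lies in at most $(2R+1)^d$ blocks, so fewer than $\sigma^{d-1}/(50d)$ cells are bad. By (4), a random route in $Q_j$ meets a bad cell with probability less than $1/50$.

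Some cell is therefore joined to at least $49/50$ of the cells by routes with no bad cell. Apply Lemma 2 to the union of these routes. The links through $J_j\setminus Z$ connect at least
$$\tfrac{49}{50}k\sigma^d-s>\tfrac{19}{20}|W_j|$$
members of $W_j$. This proves the claim.

For $\sigma$ large, we have $s\ge400$ and $|W_j|\ge100$. Theorem 3 applies with $L=n^{O(1)}$ and gives cost $\Omega(qs)=\Omega(kq^{1/d}g^{d-1})$. ■

### 5.2 Arbitrary Generic Data

**Theorem 5** *Let $k=q=1$ and $X=\emptyset$. Let $Y$ be generic, with Delaunay graph $D$. Every protocol that works near $Y$ has cost at least $\operatorname{sep}(D^2)/700-3$.*

**Proof.** Put $s=\operatorname{sep}(D^2)/14$. We may assume $s\ge100$, since otherwise the bound is negative.

We claim there is a nonempty $W\subseteq Y$ such that deleting fewer than $s$ vertices from $D^2$ always leaves a component with more than $19/20$ of $W$. Suppose not, and take any $W$. While some remaining component contains more than half of $W$, apply the supposition to the part of $W$ in that component, and delete the resulting set. Since $(19/20)^{14}<1/2$, this stops within 14 steps. Fewer than $14s$ vertices have been deleted, which contradicts the definition of $\operatorname{sep}$.

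For the set $W$ just found, $|W|\ge s$, since otherwise we could delete $W$ itself. Identify each record $p$ with the state $\{p\}$. By Lemma 1(c), every edge of $D$ is a link through each of its endpoints. So an edge $pp'$ of $D^2$ gives a path of one or two links, each through $p$ or $p'$.

Each component of $D^2-Z$ is therefore connected by links through records outside $Z$. Hence $(W,Y)$ is $s$-robust, and Theorem 3 gives cost at least $s/50-3$. ■

Say that a generic set $Y$ is in *general position* if any two Voronoi regions that meet in the closed cube are adjacent in $D$. For such a set, Theorems 2 and 5 apply to the same inputs.

To see this, take nonadjacent records $p$ and $y$, and consider
$$\min_{x\in[0,1]^d}\ \max_{z\in Y}\Big(\max\{|x-p|^2,|x-y|^2\}-|x-z|^2\Big).$$
This is the positive optimum of a linear program with $d+1$ variables and $O(\ell_0)$-bit coefficients. For large $\kappa$ it is at least $\mu$, whereas passing to $Y_b$ changes it by $O(\delta)$. Thus the Delaunay graph of every $Y_b$ is a subgraph of $D$, and Algorithm 2 works near $Y$ with $s=\operatorname{sep}(D^2)$.

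### 5.3 Local Neighborhoods and Hidden Identifiers

Our algorithms need $B$ to learn at least one of its own records from the output. We now show that this requirement cannot simply be dropped.

Recall the Extended Nearest Neighbor Set of [20]. Among the sets formed by one local neighbor and all records preceding it in distance, it is the smallest with at least $k$ members. We order tied local records by identifier.

**Theorem 6** *Let $q=1$, and consider protocols that are $n^{-C}$-secure on the data sets $Y_b$.*

*(a) Let $Y$ be arbitrary and let $A$ have $k$ local records. If unanchored queries are allowed, the cost is at least $n/1000-3$. This remains true if the Extended Nearest Neighbor Set is given to either or both parties.*

*(b) Let $Y$ be generic, $k=1$ and $X=\emptyset$. If only $A$ receives the identifier, or the parties receive random shares of it, the cost is $\Omega(n)$.*

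**Proof.** (a) We may assume $n\ge100$. For $p\in Y$, put the query and the first $k-1$ local records at $p$. If the last local record is at $p(2)$, the request is stable with state $\{p\}$. If it is at $p(1/2)$, the output is $\{p\}$ when $b_p=0$, and is entirely local when $b_p=1$.

The entirely local output is also a state, obtained by putting the query and all $k$ local records at $p(1/2)$. So every $\{p\}$ is linked through $p$ to this one state. The singletons, with index set $Y$, are therefore $(n/20)$-robust, and Theorem 3 applies.

On all these requests, the Extended Nearest Neighbor Set is the output together with the last local record. It adds no information.

(b) In the shared case, $B$ can send its share to $A$, so it suffices to treat output to $A$ alone. Two-color a spanning tree of $D$. Let $J$ be the larger color class, with $N=|J|\ge n/2$, and fix $b=0$ outside $J$.

Every $p\in J$ has a neighbor outside $J$. By Lemma 1(c), there is a query whose output determines $b_p$ and is determined by it. The protocol therefore implements 1-out-of-$N$ bit OT with sender $B$ and error $\varepsilon=O(n^{-C})$. By [22, Corollary 3], any such implementation satisfies
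$$H(V\mid U)\ge(1-\varepsilon)N-1-(3N-1)\big(\varepsilon+h_2(\varepsilon)\big),$$
where $h_2$ is the binary entropy function. This is $\Omega(n)$. ■

### 5.4 Extension to Computational Security

With computational security, a few OTs can be expanded into many [4], so their number is no longer a useful measure. The separator still limits how little of its data $B$ can read.

Suppose $B$ knows $Y$ for free, and in particular may index it, but learns $b_p$ only by reading record $p$. This excludes a precomputed encoding of the exact records. Let $n$ be at most polynomial in the security parameter.

**Theorem 7** *Let $Y$ be generic and $(g,m)$-even, with $g$ at least a sufficiently large constant. Consider an efficient protocol for one anchored query, with $k-1$ local records, on the data sets $Y_b$. Suppose it has negligible error and is computationally private against $B$, with nonuniform distinguishers. Then on some execution $B$ reads $\Omega(g^{d-1})$ records.*

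**Proof.** Suppose $B$ always reads at most $r$ records. Let $Q$ be the central cube of side $\sigma=g-2R$ cells. For each cell $u$ of $Q$, fix the singleton state $S_u$ of one of its records.

Choose cells $u,w,v$ of $Q$ independently and uniformly. Let $T_1$ be the records in the blocks along the route from $u$ to $w$. Define $T_2$ in the same way for the route from $w$ to $v$.

Consider the following test on $B$'s view. At the first read of a record in $T_1\cup T_2$, stop, and accept exactly if that record is in $T_1$. If there is no such read, accept exactly if the output is $S_u$. For any fixed request, the acceptance probability does not depend on the bits indexed by $T_1\cup T_2$.

By Lemma 2 with $Z=\emptyset$, a chain of $n^{O(1)}$ links through $T_1\cup T_2$ joins $S_u$ to $S_v$. Consider one link, from $S$ to $S'$ through $p$. Take the input $b=0$ and the input with only $b_p=1$. The request $e_0$ has output $S$ on one of these and $S'$ on the other. Changing $b_p$ does not affect acceptance, so privacy implies that $a_S$ and $a_{S'}$ have negligibly different acceptance probabilities at $b=0$. Summing along the chain gives the same conclusion for $a_{S_u}$ and $a_{S_v}$.

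Now average over $u,w,v$, and put $\gamma=rd(2R+1)^d/\sigma^{d-1}$. On $a_{S_u}$, the test rejects only if $B$ errs or reads a record of $T_2$. The set $T_2$ is independent of this execution, so by (4) such a read has probability at most $\gamma$.

On $a_{S_v}$, the test accepts only if $B$ errs, $u=v$, or $B$ reads a record of $T_1$. The last event likewise has probability at most $\gamma$.

Up to a negligible term, we obtain $1-\gamma\le\gamma+\sigma^{-d}$. Hence $r=\Omega(g^{d-1})$. ■

## 6 Complexity Analysis

For evenly spread data, $n=\Theta(kg^d)$. Theorems 1 and 4 then give
$$\Omega\big((kq)^{1/d}n^{1-1/d}\big)\ \le\ \text{number of OTs}\ \le\ O\big((kq)^{1/d}n^{1-1/d}\,\ell^4\big)$$
whenever $kq$ is at most a sufficiently small constant times $n$ and $A$ has at least $q(k-1)$ local records.

Logarithmic precision suffices for the lower bound. Choose the records of each cell independently from its $\ell_0$-bit points. Genericity can fail only if two records coincide, or if one record is the reflection of a second in the bisector of two others. This has probability $O(n^4(g2^{-\ell_0})^d)$. Generic even sets therefore exist with $\ell_0=O(\log n)$. For $\ell$ a large constant times $\log n$, the two bounds differ by $O(\log^4n)$.

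The algorithm also applies to random data. Suppose the remote records are drawn independently from a density bounded above and below by positive constants. Take $n/g^d=\Theta(k+\log n+\lambda)$, with a sufficiently large constant. By a Chernoff bound, the data is even with $m=O(k+\log n+\lambda)$, except with probability $2^{-\lambda}$. If $A$ also holds $n$ independent samples from that density, symmetry shows that a fixed query is unanchored with probability at most $2^{-k}$, ties aside. Algorithm 1 makes no guarantee outside its assumptions, so these probabilities must be added to its error.

For a single neighbor, Theorems 2 and 5 distinguish easy data from hard data. In the plane, suppose $D$ has maximum degree $\Delta$. A separator of $D$ together with its neighbors separates $D^2$, so the planar separator theorem [15] gives cost $\tilde O(\Delta\sqrt n)$. If instead one record is adjacent to all the others, as when they surround it near a circle, then $D^2$ is complete and the cost is $\tilde\Theta(n)$.

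## 7 Related Work

Shaneck, Kim and Kumar [20] use $n$ secure distance computations per query. Qi and Atallah [18] gave a protocol of linear cost with secret-shared results. Theorem 6 shows that a linear number of calls to the basic primitives is necessary for such output specifications. Eppstein, Goodrich and Tamassia [10] compute all nearest neighbors in the plane obliviously in $O(n\log n)$ time. Our bounds describe the range of fewer queries, where the total cost can be sublinear.

Sublinear communication is available from PIR through the general method of Naor and Nissim [17]. Indyk and Woodruff [12] and Chen et al. [8] give efficient private protocols for approximate search. These results rely on computational assumptions and do not conflict with our OT bounds. Larsen et al. [14] prove cell-probe lower bounds for oblivious near-neighbor data structures, where the server learns no output.

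The closest work is that of Boyle, Ishai and Polychroniadou [6], who ask which problems have sublinear protocols without PIR. They show that worst-case nearest neighbor search with output to both parties implies a primitive they call semi-PIR. The circle example and Theorem 6(a) are quantitative statements in the spirit of their reductions. Such reductions cannot give a linear bound for anchored queries on evenly spread data, by Theorem 1. Theorems 4 and 5 identify the cost in those cases, where no single output need have a complicated boundary.

Our algorithms combine known ingredients. Revealing branches that the output determines is the idea of Aggarwal, Mishra and Pinkas [1], and table lookup by sorting is standard in oblivious computation. Theorem 2 uses the fact that the records on class boundaries determine a nearest neighbor classification. Eppstein [9] proves this fact and notes heuristically that smooth boundaries should involve about $n^{1-1/d}$ records.

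Winkler and Wullschleger [22] bound $H(V\mid U)$ for functions with output to one party, and Step 4 of Theorem 3 follows their entropy accounting. Their argument uses the fact that the other party's view is nearly independent of the query, which fails here. Product formulas and stopping arguments for transcripts appear in the characterizations of private functions [13, 16]. Replacing messages by weak signals is a device from information complexity [7], and routing through a random intermediate point is due to Valiant and Brebner [21]. Theorem 7 parallels the linear bound on the work of a PIR server without preprocessing [5]. What we add is the argument that a protocol must pay for a separator among its outputs, together with the geometric links that make this bound nearly tight.

## 8 Conclusion

For evenly spread data in fixed dimension, with anchored queries and identifiers revealed to both parties, the full scan can be replaced by about $(kq)^{1/d}n^{1-1/d}$ OTs. No information-theoretically secure protocol with sufficiently small error improves on this by more than polylogarithmic factors. For one neighbor in data in general position, the corresponding quantity is the treewidth of the squared Delaunay graph.

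Several questions remain open. Our constants grow quickly with the dimension, and we have not determined the exact logarithmic factors or the cost at constant error. We also do not know a graph parameter that characterizes the cost on arbitrary data for $k>1$.
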